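# What is a fermionic Gaussian channel, and when is a Gaussianity-preserving channel implementable by an interferometer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bosonic channel that sends Gaussian states to Gaussian states always has a Gaussian unitary dilation. We show that this is false for fermions, and we classify the Gaussianity-preserving channels between finitely many fermionic modes, acting on parity-superselected states. Such a channel transforms covariance matrices by $S\mapsto Y+XSX^T$, by $S\mapsto Y-XSX^T$, or through the Hodge star of four Majorana operators, or else it maps all states into one convex set of Gaussian states. For $Y=0$ we determine when the first two forms are completely positive. The first allows $\|X\|>1$, and the second is a channel exactly when the singular values of $X$ satisfy $\sum_j\arctan x_j\le\pi/2$. The channels of these two forms with general $Y$ are obtained from these by Gaussian filtering and limits. Finally, every Gaussianity-preserving channel with entanglement-assisted capacity $C$ bits is within diamond distance $2^{7-C}$ of a channel with a Gaussian dilation, whatever the number of modes.

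## 1. Introduction

Gaussian channels are the basic noise models of both bosonic and fermionic linear optics. They can be defined by preservation of Gaussian states, by a formula for the covariance matrix, or by a Gaussian unitary dilation. For bosons the choice does not matter. Devendra, John and Sumesh [DJS25] prove that the definitions agree, and that preservation of Gaussianity persists when idle modes are added. The step from preservation to the covariance formula goes back to [DMGH15, Pol22].

For fermions, both the covariance formula with its dilation [Bra05, GG18] and preservation of Gaussian states (for example [DBS26]) are used as definitions. The bosonic argument of [DMGH15] mixes displaced Gaussian states, and parity superselection leaves no counterpart of this step. Automorphisms preserving quasi-free states were studied in [HK75, Wol75]. The closest result we know is due to Carlen [Car26]. He considers one-to-one operations preserving the *gauge-invariant* Gaussian states, shows that they act affinely on symbols, and determines their structure.

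This article treats the full family of Gaussian states, for arbitrary finite numbers of input and output modes and without assuming injectivity. The definitions turn out to be inequivalent. Some Gaussianity-preserving channels are not affine on covariance matrices, and some reverse their sign. Others obey the usual formula but have no Gaussian dilation, and these occur arbitrarily close to the identity. We list all possible forms, and we prove that the distance to the channels with a Gaussian dilation decays exponentially with the capacity.

Section 2 fixes notation. Section 3 contains the classification, Theorem 3.4, whose main step is the rank argument in Proposition 3.3. Section 4 treats complete positivity. Section 5 concerns implementation by interferometers. It contains the capacity bound and two cases in which the bosonic conclusion holds exactly: channels that preserve Gaussianity beside two idle modes, and continuous semigroups on at least two modes. The appendix applies our method in Carlen's setting.

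## 2. Preliminaries

Let $\gamma_1,\dots,\gamma_{2n}$ be the Majorana operators of $n$ modes. They are self-adjoint, act in dimension $2^n$, and satisfy $\gamma_j\gamma_k+\gamma_k\gamma_j=2\delta_{jk}$. Put $\gamma(v)=\sum_jv_j\gamma_j$. For $J=\{j_1<\dots<j_{2k}\}$ put $\gamma_J=i^k\gamma_{j_1}\cdots\gamma_{j_{2k}}$. These self-adjoint unitaries form a basis of the algebra $\mathcal A_n$ of operators commuting with parity.

A *state* is a density operator in $\mathcal A_n$. A *channel* is a completely positive (CP), trace-preserving map $\mathcal A_n\to\mathcal A_m$. Gaussian states span $\mathcal A_n$, so for a map defined on all operators, preservation of Gaussianity depends only on this restriction. Conversely, a channel extends to all operators by first measuring the parity. Capacities and diamond norms refer to this extension.

### 2.1. Bivectors and Gaussian States

We identify antisymmetric matrices with bivectors through $u\wedge v=uv^T-vu^T$. Powers and exponentials of bivectors are taken in the exterior algebra, whose even part $\Lambda^{\rm ev}$ is commutative and is spanned by the exponentials. A nonzero bivector with square zero has the form $u\wedge v$, and we call $\operatorname{span}(u,v)$ its *plane*. A matrix $X$ induces a homomorphism $\Lambda X$ of exterior algebras, with $\Lambda^2X(S)=XSX^T$.

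The *characteristic function* of $T\in\mathcal A_n$ is $\widehat T=\sum_J\operatorname{tr}(T\gamma_J)\,e_J$, where $e_J=e_{j_1}\wedge\dots\wedge e_{j_{2k}}$. For a complex bivector $S$, define $\rho_S$ by
$$\widehat{\rho_S}=e^S .$$
This is Wick's rule $\operatorname{tr}(\rho_S\gamma_J)=\operatorname{Pf}S_J$. We have $\rho_S^\dagger=\rho_{\bar S}$.

A real $S$ equals $\sum_j\nu_j\,f_j\wedge g_j$ in some orthonormal basis, with $\nu_1\ge\dots\ge\nu_n\ge0$. Then
$$\rho_S=\prod_j\frac{1+\nu_js_j}{2},\qquad s_j=i\gamma(f_j)\gamma(g_j),\tag{1}$$
and the commuting operators $s_j$ take every pattern of signs. Thus $\rho_S\ge0$ exactly when $\|S\|\le1$, or equivalently $I+iS\ge0$. These $\rho_S$ are the *Gaussian states*, and $S$ is the *covariance matrix*.

Let $\mathcal P_n$ be the set of exponentials of real linear combinations of the $i\gamma_j\gamma_k$, $j<k$. Up to normalization, these are the invertible Gaussian states. It is standard that $KGK\in\mathcal P_n$ for $K,G\in\mathcal P_n$ (see [Bra05]). The Wick identities for $K\rho_SK$ are polynomial in $S$, so they extend to complex $S$:

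**(F)** If $K\in\mathcal P_n$ and $\operatorname{tr}(K\rho_SK)\neq0$, then $K\rho_SK$ is a multiple of some $\rho_{S'}$.

### 2.2. Gaussian Channels

For a complex $2m\times2n$ matrix $X$ and a bivector $Y$, define a trace-preserving linear map by
$$\widehat{\Psi_{X,Y}(T)}=e^Y\wedge\Lambda X(\widehat T).$$
It sends $\rho_S$ to $\rho_{Y+XSX^T}$. For real orthogonal $O$, the map $\Psi_{O,0}$ is conjugation by a Bogoliubov unitary. We call it an *interferometer*, without requiring it to conserve particle number.

A *Gaussian channel* is a map $\Psi_{X,Y}$ with $X,Y$ real and
$$XX^T\le I+iY.\tag{2}$$
These channels form a compact set and are closed under composition.

Let $D$ be real symmetric with eigenvalues $d_j\in[0,1]$, and let $O_s=\operatorname{diag}(s)$ in an eigenbasis of $D$. Evaluating on each $e_J$ gives
$$\Psi_{D,0}=\sum_{s\in\{\pm1\}^{2n}}\Big(\prod_j\frac{1+s_jd_j}{2}\Big)\Psi_{O_s,0}.\tag{3}$$

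**Lemma 2.1.** *If $X,X'$ are complex matrices with $\Lambda^2X=\Lambda^2X'$ and $\operatorname{rank}X\ge3$, then $X'=\pm X$.*

*Proof.* The two ranks agree. The space $Xv\wedge\operatorname{ran}X$ is determined by $\Lambda^2X$ and $v$. It is zero if $Xv=0$. Otherwise it has dimension at least two, and the line of $Xv$ is the only line common to its planes. So $Xv$ and $X'v$ span the same subspace for every $v$. Hence $X'=cX$, and $c^2=1$. ∎

### 2.3. Choi Operators

Reversing the order of Majorana operators defines a $*$-anti-automorphism $\gamma_J^{\rm r}=(-1)^{|J|/2}\gamma_J$ of $\mathcal A_n$. By Choi's theorem [Cho75], applied to each parity block, a linear map $\Psi$ is CP exactly when
$$C(\Psi)=4^{-n}\sum_J\Psi(\gamma_J)\otimes\gamma_J^{\rm r}\ \ge0 .$$
We regard $\mathcal A_m\otimes\mathcal A_n$ as a subalgebra of $\mathcal A_{m+n}$, and call the last $n$ modes the *reference*. Let $P$ be the parity of the first $m$ modes. For a block matrix $M$, let $M^-$ be obtained by negating its off-diagonal blocks, so that $P\rho_MP=\rho_{M^-}$.

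**Lemma 2.2.** *For all complex $X,Y$,*
$$C(\Psi_{X,Y})=\tfrac12(\rho_M+\rho_{M^-}),\qquad M=\begin{bmatrix}Y&X\\-X^T&0\end{bmatrix}.\tag{4}$$

*Proof.* Let $M_0$ be the matrix $M$ for $X=I$, $Y=0$. Then $\rho_{M_0}=\prod_j(1+i\gamma_j\gamma_j')/2$, where $\gamma'_j$ are the reference operators. The terms that are even on both sides add up to $C(\mathrm{id})$. On such terms $\Psi_{X,Y}\otimes\mathrm{id}$ acts as $e^Y\wedge\Lambda(X\oplus I)$. This map preserves the parity of the degree on each side, and sends $e^{M_0}$ to $e^M$. ∎

For real $X,Y$, a Schur complement shows that (2) means $\rho_M\ge0$. Complete positivity asks only that the average in (4) be positive. A similar sum of two Gaussian operators describes the partial transpose in [EZ15].

## 3. Gaussianity-Preserving Channels

Write $V=\mathbb R^{2n}$ and $V'=\mathbb R^{2m}$. Call a space of bivectors *flat* if $b\wedge b'=0$ for all its elements $b,b'$. Examples are the *stars* $u\wedge V'$ and the *triangles* $\Lambda^2H$ with $\dim H=3$. In dimension four, the Hodge operator $*$ exchanges stars and triangles and satisfies $*b\wedge*b'=b\wedge b'$.

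**Lemma 3.1.**

*(i) Every flat space is contained in a star or a triangle. A flat space containing a triangle equals it.*

*(ii) Let $W\subseteq V'$ have dimension four, and let $b\in\Lambda^2V'$. If $b\wedge\Lambda^2W=0$, then $b=0$. If $b\wedge\Lambda^2W\subseteq\Lambda^4W$, then $b\in\Lambda^2W$.*

*Proof.* (i) The planes of the nonzero elements meet pairwise. If they share a line, the space lies in a star. Otherwise choose two distinct planes, spanning $H$, and a third that does not contain their common line. The third lies in $H$ too. A plane not contained in $H$ meets $H$ in at most a line, so it cannot meet all three. Hence the space lies in $\Lambda^2H$. The second claim follows because no star contains a triangle.

(ii) Extend a basis $w_1,\dots,w_4$ of $W$ to a basis of $V'$. Each monomial of $b$ is disjoint from some $w_j\wedge w_k$, so its coefficient survives in $b\wedge w_j\wedge w_k$. ∎

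The next result is a variant of the classical theorems on maps preserving decomposable bivectors [Wes64, Wan96], where the Hodge exception also appears. We prove it because we must allow arbitrary kernels.

**Proposition 3.2.** *Let $T:\Lambda^2V\to\Lambda^2V'$ and $B:\Lambda^4V\to\Lambda^4V'$ be linear, with $B\ne0$ and*
$$T(b)\wedge T(b')=B(b\wedge b').\tag{5}$$

*(i) If $\dim U=4$ and $B(\Lambda^4U)\neq0$, then $T$ maps $\Lambda^2U$ bijectively onto $\Lambda^2W$ for some four-dimensional $W$.*

*(ii) Either $T=\pm\Lambda^2X$, or $T=\Lambda^2Z\circ*\circ\Lambda^2X$ with $X:V\to\mathbb R^4$ and $Z:\mathbb R^4\to V'$. All these matrices are real.*

*Proof.* (i) Let $u_1,\dots,u_4$ be a basis of $U$. Each $T(u_j\wedge u_k)$ has square zero by (5). For complementary pairs of indices, the product of the two images is $\pm B(u_1\wedge\dots\wedge u_4)\ne0$. This four-vector is therefore the volume element of a space $W$ containing all six planes. Injectivity follows from (5), since the wedge pairing on $\Lambda^2U$ is nondegenerate.

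(ii) Fix such a $U$, which exists because $B\neq0$. For $0\ne u\in U$, the space $T(u\wedge U)$ is flat and three-dimensional. So it is a star $w\wedge W$ or a triangle in $\Lambda^2W$. These two families are closed and disjoint, so the alternative does not depend on $u$. We shall use the following consequence of (5):
$$T(u\wedge u')\wedge T(v\wedge v')=-T(u\wedge v)\wedge T(u'\wedge v').\tag{6}$$

*Case 1: stars.* Write $T(u_j\wedge U)=w_j\wedge W$. These stars are distinct, so $T(u_j\wedge u_k)=c_{jk}\,w_j\wedge w_k$ with $c_{jk}\ne0$. By (5), the $w_j$ form a basis of $W$ and
$$c_{12}c_{34}=c_{13}c_{24}=c_{14}c_{23}.$$
Rescale $w_2,w_3,w_4$ so that $c_{12}=c_{13}=c_{14}=1$. The other three coefficients then have a common value $c$. Replace $w_1$ by $w_1/c$, and divide $T$ by $c$ and $B$ by $c^2$. Now $T=\Lambda^2X$ on $\Lambda^2U$, where $Xu_j=w_j$.

To extend $X$, fix $v\in V$. For $u\in U$, (5) shows that the three-vector $Xu\wedge T(u\wedge v)$ is annihilated by all of $W$. Since $\dim W=4$, it is zero. Taking $u=u_j$ gives $T(u_j\wedge v)=w_j\wedge y_j$. Taking $u=u_j+u_k$ then gives $y_j-y_k\in\operatorname{span}(w_j,w_k)$.

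In a basis extending $w_1,\dots,w_4$, the $l$-th coordinate of $y_j$ is thus the same for all $j\ne l$. These common coordinates define a vector $y$ with $T(u\wedge v)=Xu\wedge y$ for all $u\in U$. It is unique, so $Xv:=y$ is a linear extension of $X$.

By (6), $T(v\wedge v')-Xv\wedge Xv'$ is annihilated by $\Lambda^2W$, and it vanishes by Lemma 3.1(ii). Restoring $c$ and absorbing $\sqrt{|c|}$ into $X$ gives $T=\pm\Lambda^2X$.

*Case 2: triangles.* For $0\ne u\in U$, the flat space $T(u\wedge V)$ contains the triangle $T(u\wedge U)$. So it equals that triangle and lies in $\Lambda^2W$. By (6) and Lemma 3.1(ii), the whole range of $T$ lies in $\Lambda^2W$. Identify $W$ with $\mathbb R^4$. Then $*T:\Lambda^2V\to\Lambda^2\mathbb R^4$ satisfies (5) and belongs to Case 1. The resulting sign can be absorbed by reversing the orientation of $W$. ∎

**Proposition 3.3.** *Let $F:\Lambda^2V\to\Lambda^2V'$ be polynomial, and suppose that $e^{F(S)}=L(e^S)$ for a linear map $L$ and all $S$. Then one of the following holds:*

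*(i) $F(S)=F(0)+T(S)$, where $T$ is linear and satisfies (5) with $B\ne0$;*

*(ii) the bivectors $F(S)-F(0)$ span a flat space.*

*Proof.* Put $G_S(b)=F(S+b)-F(S)$. Then
$$e^{G_S(b)}=L_S(e^b),\qquad L_S(x)=e^{-F(S)}\wedge L(e^S\wedge x).\tag{7}$$
The bivector part of (7) gives
$$G_S(b)=T_S(b)+A_S(b^2)+O(\|b\|^3)$$
with $T_S,A_S$ linear. In the four-vector part of (7), compare the terms of order two and three in $b$. For a linear map $B_S$ depending polynomially on $S$, we obtain
$$T_S(b)^2=B_S(b^2),\qquad\text{and}\qquad T_S(b)\wedge A_S(b^2)=0\ \text{ whenever } b^3=0.\tag{8}$$
By polarization, $T_S$ and $B_S$ satisfy (5).

*Case 1: $B_S\neq0$ for some $S$.* Then $B_S\ne0$ on an open set. Fix $S$ in this set, and a four-dimensional $U$ with $B_S(\Lambda^4U)\ne0$. Every $b\in\Lambda^2U$ has $b^3=0$, and those with $b^2\ne0$ span $\Lambda^2U$. By (8) and Proposition 3.2(i),
$$\Lambda^2W\wedge A_S(\Lambda^4U)=0 .$$
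Hence $A_S(\Lambda^4U)=0$ by Lemma 3.1(ii). Such $U$ are dense in the Grassmannian, so $A_S=0$. The second derivative of $F$ vanishes on an open set, and (i) follows.

*Case 2: $B_S=0$ for all $S$.* Fix a set $J$ of four indices and put
$$R(S,S')=\operatorname{Pf}\big(F(S)-F(S')\big)_J .$$
Say that a function of two variables has rank at most $r$ if every finite matrix of its values has rank at most $r$. This property survives pointwise limits. Expanding $R$ gives $\operatorname{Pf}F(S)_J+\operatorname{Pf}F(S')_J$ and six mixed products. So $R$ has rank at most $8$.

Suppose that $R\ne0$. By (7),
$$R(S+b,S)=\sum_k\beta_k(S;b^k),$$
where $\beta_k(S;\cdot)$ is a linear functional on $\Lambda^{2k}V$, polynomial in $S$. Let $k$ be the least index for which $\beta_k$ is not identically zero. Since $T_S(b)^2=0$, we have $k\ge3$. Choose $S$ with $\beta=\beta_k(S;\cdot)\ne0$, and extend $\beta$ by zero to the other degrees. Then
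$$\lim_{t\to0}t^{-k}R(S+tb,S+tb')=\beta\big((b-b')^k\big)=k!\,\beta\big(e^b\wedge e^{-b'}\big).$$
Choose $U$ of dimension $2k$ with $\beta(\Lambda^{2k}U)\neq0$. The pairing $\beta(x\wedge x')$ is nondegenerate on $\Lambda^{\rm ev}U$, which is spanned by exponentials. So the limit has rank at least $2^{2k-1}\ge32$, a contradiction.

Thus $(F(S)-F(S'))^2=0$ for all $S,S'$. It follows that all products of the bivectors $F(S)-F(0)$ vanish, which is (ii). ∎

We can now prove the classification.

**Theorem 3.4.** *For a channel $\Psi:\mathcal A_n\to\mathcal A_m$ the following are equivalent:*

*(i) $\Psi$ maps Gaussian states to Gaussian states;*

*(ii) $\Psi(\rho_S)$ is Gaussian for all $S$ in some nonempty open set of covariance matrices;*

*(iii) $\Psi$ has at least one of the following forms, with real $X,Y,Z$.*

- ***Direct:*** *$\Psi(\rho_S)=\rho_{Y+XSX^T}$, that is, $\Psi=\Psi_{X,Y}$.*
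- ***Reversing:*** *$\Psi(\rho_S)=\rho_{Y-XSX^T}$, that is, $\Psi=\Psi_{iX,Y}$.*
- ***Hodge:*** *$\Psi(\rho_S)=\rho_{Y+Z\,[*(XSX^T)]\,Z^T}$, where $X$ is $4\times2n$ and $Z$ is $2m\times4$.*
- ***Flat:*** *$\Psi(\rho)=\rho_{Y+b(\rho)}$ for every state $\rho$, where $b$ is linear with values in a fixed star or triangle.*

*Proof.* (i)⇒(ii) is immediate. (iii)⇒(i) holds because a state of the form $\rho_{S'}$ is Gaussian.

(ii)⇒(iii). Let $L$ be the action of $\Psi$ on characteristic functions, and let $F(S)$ be the bivector part of $L(e^S)$. The polynomial identity $e^{F(S)}=L(e^S)$ holds on an open set, hence everywhere. Put $Y=F(0)$.

In case (i) of Proposition 3.3, Proposition 3.2(ii) gives one of the first three forms. In case (ii), all $F(S)-Y$ lie in one star or triangle. On that space $e^{Y+b}=e^Y\wedge(1+b)$ is affine in $b$. The flat formula therefore extends from Gaussian states to their affine span, which contains all states. ∎

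**Remark 3.5.** All four forms occur. Each defines a trace-preserving, Hermiticity-preserving linear map. For the Hodge form, use the map on $\Lambda^{\rm ev}\mathbb R^4$ that is $*$ in degree two and the identity in the other degrees. If $Y=0$ and $X$ or $b$ is small, the Choi operator is close to $C(\Psi_{0,0})=2^{-m-n}I$, so it is positive.

Flat channels need not be affine in $S$. Measuring $\gamma_{\{1,2,3,4\}}$ and recording the outcome in one mode gives $S\mapsto\operatorname{Pf}(S_{\{1,2,3,4\}})\,e_1\wedge e_2$.

## 4. Complete Positivity of the Direct and Reversing Forms

We begin with $Y=0$, which means that the maximally mixed state is sent to the maximally mixed state.

**Theorem 4.1.** *Let $X\ne0$ be real, with nonzero singular values $x_1\ge\dots\ge x_r$.*

*(i) The map $\rho_S\mapsto\rho_{XSX^T}$ is a channel if and only if either $x_1\le1$, or $x_1>1$, all other $x_j$ are less than $1$, and*
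$$\sum_{j\ge2}\operatorname{artanh}x_j\le\operatorname{artanh}\frac1{x_1}.$$

*(ii) The map $\rho_S\mapsto\rho_{-XSX^T}$ is a channel if and only if*
$$\sum_j\arctan x_j\le\frac\pi2 .$$

*If $r\ge3$, the channels in (i) with $x_1>1$ and the channels in (ii) are not Gaussian channels.*

*Proof.* Composing with interferometers, we may take $X$ diagonal. Put $z_j=x_j$ in (i) and $z_j=ix_j$ in (ii). In (4), $\rho_M$ is a positive multiple of $\prod_j(1+z_j\,i\gamma_j\gamma'_j)$. Complete positivity is therefore equivalent to
$$p(s):=\prod_j(1+z_js_j)+\prod_j(1-z_js_j)\ge0\quad\text{for all }s\in\{\pm1\}^r.\tag{9}$$

(i) Condition (9) is clear if $x_1\le1$ or $r=1$. Otherwise, averaging (9) over $s_3,\dots,s_r$ shows that $x_1x_2\le1$ is necessary. So assume $x_2<1$. Since $p(-s)=p(s)$, we may take $s_1=1$, and (9) becomes
$$\prod_{j\ge2}\frac{1-x_js_j}{1+x_js_j}\le\frac{x_1+1}{x_1-1}.$$
The left side is largest when these $s_j$ all equal $-1$. Taking logarithms gives the claim.

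(ii) With $\theta_j=\arctan x_j$, (9) says that $\cos\sum_js_j\theta_j\ge0$. This holds if $\sum_j\theta_j\le\pi/2$. Otherwise, change the signs from $+$ to $-$ one at a time. Each step lowers the sum by less than $\pi$. So its last value above $\pi/2$ is below $3\pi/2$, and (9) fails there.

The final statement follows from Lemma 2.1, because a Gaussian channel has a real matrix $X$ with $\|X\|\le1$. ∎

**Example 4.2.** On two modes, $X=\operatorname{diag}(2,\frac16,\frac16,\frac16)$ satisfies (i), since $(7/5)^3<3$. On $n$ modes and for $\lambda\ge0$, the map $\rho_S\mapsto\rho_{-\lambda S}$ is a channel exactly when $\lambda\le\tan^2\frac{\pi}{4n}$. For $n\ge2$ and $\lambda>0$ it is not Gaussian. As in (3), these channels are mixtures of the interferometers $\Psi_{O_s,0}$, with weights proportional to $p(s)$.

We next reduce general $Y$ to $Y=0$. The method is the filtering normal form of [VDD03], used for fermionic Gaussian states in [SSGK18].

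**Theorem 4.3.** *Fix $\epsilon\in\{1,i\}$, and let $\mathcal C_\epsilon$ be the set of channels $\Psi_{\epsilon X,Y}$ with $X,Y$ real. If $\Psi_0=\Psi_{\epsilon X_0,0}\in\mathcal C_\epsilon$ and $A\in\mathcal P_m$, then*
$$\rho\mapsto A\,\Psi_0(B\rho B)\,A,\qquad B=\Psi_0^*(A^2)^{-1/2},\tag{10}$$
*belongs to $\mathcal C_\epsilon$. Every member of $\mathcal C_\epsilon$ with invertible Choi operator has this form, and every member is a limit of such channels.*

*Proof.* Let $C=\frac12(\rho_M+\rho_{M^-})$ be the Choi operator of a member of $\mathcal C_\epsilon$. Let $K=A\otimes B^{\rm r}$, where $A\in\mathcal P_m$ and $B$ is a positive multiple of an element of $\mathcal P_n$. Conjugating the output by $A$ and the input by $B$ replaces $C$ by $KCK$.

Since $K$ commutes with $P$, we have $\operatorname{tr}(K\rho_MK)=\operatorname{tr}(KCK)=:c>0$. By (F),
$$K\rho_MK=c\,\rho_{M'},\qquad KCK=\tfrac c2(\rho_{M'}+\rho_{M'^-}).$$
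The operator $\rho_M^\dagger$ equals $\rho_M$ if $\epsilon=1$, and $P\rho_MP$ if $\epsilon=i$. The same then holds for $\rho_{M'}$. So the off-diagonal blocks of $M'$ are $\epsilon$ times real matrices. Its diagonal blocks are the covariance matrices of the marginals of $KCK/c$.

For the first claim, $\Psi_0^*$ is a positive unital map and a multiple of $\Psi_{\epsilon X_0^T,0}$. So $\Psi_0^*(A^2)$ is a positive multiple of an element of $\mathcal P_n$, and the same is true of $B$. The map (10) is trace preserving, so the reference block of $M'$ vanishes. By Lemma 2.2, the map belongs to $\mathcal C_\epsilon$.

Now let $C$ be invertible. The function $\operatorname{tr}(KCK)$ is proper on $\mathcal P_m\times\mathcal P_n$, so it has a minimum. At a minimizer, replace $K^2$ by $Ke^{tH}K$, where $H=i\gamma_j\gamma_k$ acts on either side. Differentiating at $t=0$ shows that both diagonal blocks of $M'$ vanish. So $KCK/c$ is the Choi operator of a channel $\Psi_{\epsilon X_0,0}$. Inverting the filters gives (10), with $B$ fixed by trace preservation.

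Finally, for $0<\lambda<1$, (3) shows that $\Psi_{\lambda I,0}-(1-\lambda)^{2m}\Psi_{0,0}$ is CP. Hence $\Psi_{\lambda I,0}\circ\Psi$ has an invertible Choi operator, and it tends to $\Psi$ as $\lambda\to1$. ∎

**Corollary 4.4.** *If $X,Y$ are real and $\Psi_{X,Y}$ is a channel, then at most one of the numbers $\nu_j$ of the matrix $M$ in (4) exceeds $1$.*

*Proof.* The conclusion is a closed condition, so we may replace $(X,Y)$ by $(\lambda X,\lambda^2Y)$ with $\lambda<1$. Then $C$ is invertible. So is $\rho_M$ for all but finitely many $\lambda$, since its determinant is a polynomial in $\lambda$ that is nonzero at $0$.

Take the minimizer $K$ above. For $0\le t\le1$, the operator $K^t\rho_MK^t$ is an invertible positive multiple of some $\rho_{M_t}$, with $M_t$ real and continuous. By (1), no $\nu_j(M_t)$ equals $1$, so the number exceeding $1$ is constant. The nonzero $\nu_j(M_1)$ are the singular values of $X_0$, and Theorem 4.1(i) applies. ∎

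## 5. Characterization of Interferometric Channels

We say that a channel is *implementable by an interferometer* if it is obtained by adding modes in a Gaussian state, applying one interferometer, and discarding modes. The equivalence of (i) and (ii) below is known [Bra05, GG18].

**Theorem 5.1.** *For a channel $\Psi:\mathcal A_n\to\mathcal A_m$ the following are equivalent:*

*(i) $\Psi$ is implementable by an interferometer;*

*(ii) $\Psi$ is a Gaussian channel;*

*(iii) some Gaussianity-preserving channel $\widetilde\Psi:\mathcal A_{n+2}\to\mathcal A_{m+2}$ satisfies $\widetilde\Psi(\rho\otimes\sigma)=\Psi(\rho)\otimes\sigma$ for all $\rho\in\mathcal A_n$ and $\sigma\in\mathcal A_2$.*

*Proof.* (i)⇔(ii). An implementation with environment covariance $E$ gives $Y=ZEZ^T$ and $XX^T+ZZ^T=I$, which imply (2). Conversely, (2) and its complex conjugate give $-Z^2\le iY\le Z^2$ for $Z=(I-XX^T)^{1/2}$. So $Y=ZEZ$ for a covariance matrix $E$. Complete $[X\ \ Z]$ to an orthogonal matrix.

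(ii)⇒(iii). Take $\widetilde\Psi=\Psi_{X\oplus I,\,Y\oplus0}$.

(iii)⇒(ii). The covariance map of $\widetilde\Psi$ sends $S\oplus S'$ to $F(S)\oplus S'$, where $F$ is that of $\Psi$. So $\widetilde\Psi$ is not flat. It is not of Hodge form either, because a Hodge map that is injective on $\Lambda^2\mathbb R^4$ sends its stars to triangles.

By Theorem 3.4, $\widetilde\Psi=\Psi_{\widetilde X,Y\oplus0}$ with $\widetilde X$ real or imaginary. By Lemma 2.1, the restriction of $\widetilde X$ to the idle $\mathbb R^4$ is the inclusion, up to an irrelevant sign. In particular $\widetilde X$ is real. Let $X$ be its restriction to $V$.

If $\operatorname{rank}X\le1$, then $\Psi=\Psi_{0,Y}$ is Gaussian. Otherwise, $\operatorname{ran}X$ is spanned by planes of bivectors $F(S)-Y$, so it lies in $V'$. Thus $\widetilde X=X\oplus I$, and
$$2C(\widetilde\Psi)=\rho_M\otimes\rho_{M_0}+\rho_{M^-}\otimes\rho_{-M_0},$$
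where $M_0$ belongs to the identity channel on the idle modes. The pure states $\rho_{\pm M_0}$ are orthogonal, so $\rho_M\ge0$. This is (2). ∎

Without idle modes, the conclusion holds approximately. Write $\Psi\le\Phi$ if $\Phi-\Psi$ is CP, and put
$$\kappa(\Psi)=\min\{\operatorname{tr}\omega:\ \omega\ge0,\ \Psi\le\operatorname{tr}(\cdot)\,\omega\}.$$
The entanglement-assisted capacity $C_E(\Psi)$ is the largest mutual information between the output and a reference [BSST02]. The inequality $(\Psi\otimes\mathrm{id})(\psi)\le\omega\otimes\psi_{\rm ref}$ therefore gives $C_E(\Psi)\le\log_2\kappa(\Psi)$.

**Theorem 5.2.** *Let $\Psi:\mathcal A_n\to\mathcal A_m$ be a Gaussianity-preserving channel.*

*(i) If $\Psi$ is reversing, Hodge or flat, then $\kappa(\Psi)\le8$. In particular, $C_E(\Psi)>3$ forces $\Psi$ to be direct.*

*(ii) There is a Gaussian channel $\Psi'$ with*
$$\|\Psi-\Psi'\|_\diamond\le\frac{128}{\kappa(\Psi)}\le2^{\,7-C_E(\Psi)}.$$

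*Proof.* *Step 1: flat and Hodge channels.* The output covariance varies only within a star, a triangle, or $\Lambda^2W$ with $\dim W\le4$. Each of these is annihilated by $\Lambda^2\Pi$ for an orthogonal projection $\Pi$ with kernel of dimension at most three. So $\Psi_{\Pi,0}\circ\Psi$ is a constant channel. By (3), $\Psi\le8\,\Psi_{\Pi,0}\circ\Psi$.

*Step 2: reversing channels.* Let $\Psi=\Psi_{iX,Y}$. We may take $X$ diagonal, with $r$ positive entries $x_j$ and all others zero. Since $\rho_Y=\Psi(\rho_0)$ is a state, $\Psi_{I/\sqrt2,\,-Y/2}$ is a Gaussian channel. Applying it after $\Psi$ gives the channel $\Psi_{iX/\sqrt2,\,0}$. By Theorem 4.1(ii), the function
$$\phi(y)=\sum_j\arctan(yx_j/\sqrt2)$$
satisfies $\phi(1)\le\pi/2$.

Define self-adjoint operators $T_J$ by $\widehat{T_J}=e^Y\wedge e_J$. Multiplying a characteristic function by $e_j\wedge e_k$ corresponds to
$$T\mapsto\tfrac i4\big[\gamma_j,\{\gamma_k,T\}\big],$$
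as one checks on monomials. This map contracts the trace norm, so $\|T_J\|_1\le1$.

With $x_J=\prod_{j\in J}x_j$, we have $\Psi(\gamma_J)=\pm2^nx_JT_J$. Hence $C(\Psi)\le2^{-n}\sum_Jx_J|T_J|\otimes I$. The right side is the Choi operator of a constant map, so $\kappa(\Psi)\le\sum_{|J|\text{ even}}x_J$.

This sum is $q(-2)$, where $q$ is the polynomial of degree $\lfloor r/2\rfloor$ defined by
$$q(y^2)=\operatorname{Re}\prod_j\big(1+iyx_j/\sqrt2\big),\qquad y\in\mathbb R.$$
Its roots are the numbers $y_k^2$ with $\phi(y_k)=(2k-1)\pi/2$, for $1\le k\le\lfloor r/2\rfloor$. Since $\phi$ is increasing and concave on $[0,\infty)$, we have $y_k\ge2k-1$. Therefore
$$\kappa(\Psi)\le\prod_{k\ge1}\Big(1+\frac2{(2k-1)^2}\Big)=\cosh\frac\pi{\sqrt2}<5 .$$

This proves (i). It also proves (ii) for these three forms, since any two channels are within distance $2$.

*Step 3: approximating a direct channel.* Let $\Psi=\Psi_{X,Y}$ with $M$ as in (4). We may assume $\nu=\|M\|>1$, since otherwise $\Psi$ is Gaussian. By Corollary 4.4,
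$$M=\nu\,f\wedge g+M_1,$$
where $f,g$ are orthonormal, $M_1f=M_1g=0$ and $\|M_1\|\le1$.

The output and reference components of $f$ and $g$ span a space of dimension at most four. Let $\Pi=\Pi_1\oplus\Pi_2$ project onto its orthogonal complement, and put
$$D=\Pi+\nu^{-1/2}(I-\Pi)=D_1\oplus D_2 .$$
From $I+iM\ge-(\nu-1)(I-\Pi)$ we get $I+iDMD\ge0$. So $\Psi'=\Psi_{D_1,0}\circ\Psi\circ\Psi_{D_2,0}$ is Gaussian.

By (3), $\Psi'$ is a mixture of channels in which $\Psi$ has weight at least $((1+\nu^{-1/2})/2)^4\ge1/\nu$. Hence
$$\|\Psi-\Psi'\|_\diamond\le2(\nu-1)/\nu.\tag{11}$$

*Step 4: bounding $\kappa$ for a direct channel.* Put $s=i\gamma(f)\gamma(g)$ and $Q=(1-s)/2$. Then $\rho_M=(1+\nu s)\rho_{M_1}\le(1+\nu)\rho_{M_1}$, and so $\rho_{M^-}\le(1+\nu)\rho_{M_1^-}$. Compressing $\rho_M+\rho_{M^-}\ge0$ by $Q$ gives
$$(\nu-1)\,Q\rho_{M_1}\le(\nu+1)\,Q\rho_{M_1^-}Q .$$

Apply the channel $\Psi_{\Pi,0}$ on $m+n$ modes, and put $N=\Pi M\Pi=\Pi M_1\Pi$. It sends $Q\rho_{M_1}$ to $\frac12\rho_N$. For $T\ge0$ we have $QTQ\le\frac12(T+sTs)$, and $\Psi_{\Pi,0}$ takes the same value on $T$ and $sTs$. Thus
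$$\rho_N\le\lambda\,\rho_{N^-},\qquad\lambda=\frac{2(\nu+1)}{\nu-1}.$$

Since $\|N\|\le1$, the map $\Psi_{I/\sqrt2,\,N/2}$ is a channel. It fixes $\rho_N$ and sends $\rho_{N^-}$ to $\rho_{(N+N^-)/2}$. Therefore
$$\rho_N\le\lambda\,\rho_{\Pi_1Y\Pi_1}\otimes2^{-n}I .$$
Conjugating by $P$ gives the same bound for $\rho_{N^-}$. By Lemma 2.2, the channel $\Psi''=\Psi_{\Pi_1,0}\circ\Psi\circ\Psi_{\Pi_2,0}$ satisfies $\kappa(\Psi'')\le\lambda$. By (3), $\Psi\le16\,\Psi''$. Hence
$$\kappa(\Psi)\le16\lambda\le\frac{64\,\nu}{\nu-1}.$$
Together with (11), this proves (ii). ∎

**Remark 5.3.** No fixed lower bound on the capacity forces a channel to be exactly Gaussian. For $n\ge2$, take $X=\operatorname{diag}(x_1,x,\dots,x)$ with $x_1>1$ and equality in Theorem 4.1(i). As $x\uparrow1$, these non-Gaussian channels tend to the identity on $\mathcal A_n$, whose capacity is at least $n$ bits.

Such channels cannot, however, be generated by a Gaussianity-preserving semigroup. The following is a fermionic counterpart of Poletti's characterization [Pol22].

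**Theorem 5.4.** *Let $n\ge2$, and let $(\Psi_t)_{t\ge0}$ be a continuous semigroup of Gaussianity-preserving channels on $\mathcal A_n$ with $\Psi_0=\mathrm{id}$. Then every $\Psi_t$ is a Gaussian channel.*

*Proof.* Each $\Psi_t$ is invertible and depends smoothly on $t$. The range of a flat channel has dimension at most $2n<\dim\mathcal A_n$, so $\Psi_t$ is not flat. Its covariance map is therefore $S\mapsto Y_t+T_t(S)$, where $Y_t=O(t)$ and $(T_t)$ is a smooth semigroup of invertible maps.

By Theorem 3.4, each $T_t$ has the form $\pm\Lambda^2X$, or $\pm*\Lambda^2X$ when $n=2$. Since $*\,\Lambda^2X\,*=\det(X)\,\Lambda^2(X^{-T})$ in dimension four, the fourth power $T_t=T_{t/4}^4$ has the form $\Lambda^2X_t$.

The homomorphism $X\mapsto\Lambda^2X$ on $GL(2n,\mathbb R)$ has kernel $\pm I$. It is proper, because singular values satisfy $x_j^2=(x_jx_k)(x_jx_l)/(x_kx_l)$. So it is a double cover of a closed subgroup, and we may choose $X_t=I+O(t)$.

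Let $M=\sum_j\nu_j\,f_j\wedge g_j$ be the matrix (4) of $\Psi_t$. Then $\nu_j=1+O(t)$ and $M+M^-=O(t)$. Consider the pure state with covariance
$$N=-f_1\wedge g_1+\sum_{j\ge2}f_j\wedge g_j .$$
By (1),
$$\operatorname{tr}(\rho_N\rho_M)=\tfrac12(1-\nu_1)(1+O(t)).$$
Expanding $e^N\wedge e^{M^-}$ in the basis $f_j,g_j$ gives
$$\operatorname{tr}(\rho_N\rho_{M^-})=\pm4^{-n}\operatorname{Pf}(N+M^-).$$
Now $N+M^-=-2f_1\wedge g_1+O(t)$ and $(f_1\wedge g_1)^2=0$. So this Pfaffian, which has degree $2n$, is $O(t^{2n-1})$.

Positivity of (4) forces $\nu:=\max(1,\nu_1)=1+O(t^3)$. Hence $\Psi_t$ is within $O(t^3)$ of the Gaussian channel $\Psi_{X_t/\nu,\,Y_t/\nu}$. For fixed $t$, the channel $\Psi_t=(\Psi_{t/k})^k$ is then within $O(k^{-2})$ of a Gaussian channel. Let $k\to\infty$. ∎

## 6. Conclusion

The conditions that coincide for bosons in [DJS25] separate for fermions. For channels on the even algebra we have the chain
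$$\text{Gaussian dilation}\ \Rightarrow\ \text{direct form}\ \Rightarrow\ \text{Gaussianity preserved, affinely in }S\ \Rightarrow\ \text{Gaussianity preserved}.$$
None of these implications can be reversed, by Example 4.2, Lemma 2.1 and Remark 3.5. Theorem 3.4 describes the largest class. The smallest is recovered exactly by adding two idle modes or by passing to semigroups, and up to an error exponentially small in the capacity in general.

For the direct and reversing forms with $Y\ne0$, Theorem 4.3 gives a parametrization up to limits rather than an inequality in $X$ and $Y$. For the Hodge and flat forms we have not simplified Choi's criterion. We have not optimized the constants in Theorem 5.2.

## Appendix A. The Gauge-Invariant Setting

A gauge-invariant Gaussian state is determined by a Hermitian *symbol* $0\le Q\le I$, and its nonzero normally ordered correlations are the minors of $Q$. Carlen [Car26] shows that a one-to-one operation preserving these states acts affinely on symbols. The argument of Section 3 shows what happens without injectivity.

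**Proposition A.1.** *Suppose a channel $\mathcal A_n\to\mathcal A_m$ maps gauge-invariant Gaussian states to gauge-invariant Gaussian states. Then its symbol map $F$ is affine, or its values lie on a single line $F(0)+\mathbb R\,vv^\dagger$.*

*Proof.* Regard $Q$ as the bivector $\sum_{j,k}Q_{jk}\,e_j\wedge e'_k$ on $\mathbb C^n\oplus\mathbb C^n$. The coefficients of $e^Q$ are the minors of $Q$, up to sign. So $e^{F(Q)}=L(e^Q)$ with $L$ linear, and this polynomial identity extends to complex $Q$. Equations (7) and (8) hold for $b\in\mathbb C^n\otimes\mathbb C^n$.

Suppose $B_Q\neq0$ for some $Q$, and hence on an open set. For a dense set of pairs of planes $U,U'$, the map $B_Q$ is nonzero on $\Lambda^2U\otimes\Lambda^2U'$. As in Proposition 3.2(i), $T_Q$ maps $U\otimes U'$ onto $W\otimes W'$ for two planes $W,W'$. No nonzero element of $\mathbb C^m\otimes\mathbb C^m$ has zero wedge product with all of $W\otimes W'$. So $A_Q=0$ by (8), and $F$ is affine.

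Suppose instead that $B_Q=0$ for all $Q$. Repeat Case 2 of Proposition 3.3, taking for $R$ a $2\times2$ minor of $F(Q)-F(Q')$. This function has rank at most $6$. If it were nonzero, its scaling limit would give a nondegenerate pairing on $\bigoplus_j\Lambda^jU\otimes\Lambda^jU'$, with $\dim U=\dim U'=k\ge3$. That space has dimension $\binom{2k}k\ge20$, a contradiction.

So all differences $F(Q)-F(Q')$ have rank at most one. Two non-proportional Hermitian matrices of rank one differ by a matrix of rank two. Hence all $F(Q)-F(0)$ are real multiples of a single $vv^\dagger$. ∎
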